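# Equality constraints without linearity: a complete calculus and the limits of graphical criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences, equal spillovers and benchmarking all identify an effect by declaring two unknown quantities equal. For linear models, Zhang et al. (2021) gave a sufficient graphical criterion for using such assumptions. We determine exactly what they imply when linearity is dropped. We consider any acyclic causal diagram with independent hidden causes, in which treatments and covariates take finitely many values and have unrestricted mechanisms. Linear equality constraints are imposed on the mean responses of outcomes that have no children. We give three linear rules and prove that they are complete whenever the assignment probabilities are bounded away from zero. Gaussian elimination then either identifies an effect that is linear in the conditional mean responses, or proves that it is not identified. We also prove that no computable criterion on the diagram and the constraints can do the same for all domain sizes. Identifiability over all finite domains, everywhere or almost everywhere, is undecidable. This holds for the effect of one binary treatment, with unboundedly many auxiliary outcomes, when every constraint says that a hidden variable affects two outcomes equally.

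## 1 Introduction

A causal diagram records which effects are absent. Many research designs rest instead on the belief that two effects are the same. Zhang et al. (2021) showed that several such designs follow one recipe in linear models: collect the linear equations induced by the graph, append the assumed equalities, and solve. They gave a sufficient condition for the recipe to work and called for a systematic method.

Without equalities, the standard for a systematic method is set by the ID algorithm. It needs no linearity, and its failure proves that the effect is not identifiable (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Difference-in-differences does not need linear treatment assignment either. We therefore ask whether equality constraints admit a theory of the same kind.

We answer this for finite-valued treatments and covariates, with constraints on the means of childless outcomes.

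- **Given the data, linear algebra is complete.** Three linear rules describe everything the model implies about mean responses, provided assignment probabilities are bounded away from zero (Theorem 1). They yield an identification formula or a proof that none exists (Theorem 2).
- **Given only the diagram and the constraints, the problem is undecidable.** This already holds for the equiconfounding assumption behind difference-in-differences (Theorem 3). Hence no sound, effective extension of do-calculus is complete for that assumption.

All proofs are in the appendix.

## 2 Preliminaries

**Nonparametric Models.** There are three kinds of variables.

- The *hidden variables* $U$ are finitely many, independent and parentless, with arbitrary domains. Their joint value is $\omega$.
- The *design variables* $V$ are the treatments, instruments and covariates. Each $i\in V$ has a finite domain $\mathcal D_i$ with at least two values. It is generated by an arbitrary kernel $K_i(v_i\mid v_{pa(i)},\omega)$ that depends on $\omega$ only through the hidden parents of $i$. Here $pa$ denotes observed parents. We write $\mathcal D=\prod_i\mathcal D_i$ and $P$ for the law of $V$, and always assume $P>0$.
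- The *outcomes* $Y=(y_1,\dots,y_p)$ are real and have no children. They are generated by a joint kernel $K_Y(\cdot\mid v,\omega)$, so their errors may be dependent.

The *response surface* $\mu(\omega)\in\mathbb F:=\mathbb R^{p\times\mathcal D}$ lists the means $\mu_{t,v}(\omega)$ of $y_t$ under $K_Y(\cdot\mid v,\omega)$. We assume it is bounded. All our restrictions on outcomes concern $\mu$.

A *design* consists of the law of $U$ and the kernels $K_i$. It is *regular* if these kernels are bounded away from zero.

**Causal Graph.** The graph is acyclic. A *sink* of $R\subseteq V$ is a member with no child in $R$. Join two members of $R$ if they share a hidden parent. The connected components are the *districts* of $R$.

**C-factors.** Let
$$Q[R](v)=\mathbb E\prod_{i\in R}K_i(v_i\mid v_{pa(i)},\omega).$$
This is the probability of $v_R$ under $do(v_{V\setminus R})$. It is positive and factorizes over districts.

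Call a set *reachable* if it is obtained from $V$ by repeatedly deleting a sink or passing to a district. For reachable $R$, the factor $Q[R]$ is an explicit rational function of $P$ (Tian and Pearl, 2002). Let $\mathcal R$ be the family of sets whose districts are all reachable. It contains $\emptyset$ and $V$, and it is closed under deleting a sink or a district. For $R\in\mathcal R$, the factor $Q[R]$ is determined by $P$.

## 3 Motivating Examples and Related Work

### 3.1 Equiconfounding

Let $w$ and $y$ be measured before and after a treatment. A hidden variable $u$ *equiconfounds* them if $\mu_{y,v}-\mu_{w,v}$ does not vary with $u$, for any $v$. This is the nonparametric form of $\lambda_{uw}=\lambda_{uy}$. One may also require it only when $v$ is an untreated configuration.

Sofer et al. (2016) relate difference-in-differences to additive equiconfounding. Ghanem et al. (2022) characterize parallel trends through selection mechanisms. Renson et al. (2025) and Rodrigues and Hatfield (2026) study it with diagrams. These works concern particular estimands. We ask whether any estimand is valid.

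### 3.2 Interference

Suppose an outcome has mean $g(x_1,x_2,x_3)+h(\omega)$, where $x_1$ and $x_2$ are the treatments of two peers. Equal spillovers make $g$ symmetric in $x_1$ and $x_2$. The additive form is itself an equality constraint, since it says that treatment contrasts are the same at all values of $\omega$. It underlies the nonparametric instrumental variable model of Newey and Powell (2003).

### 3.3 Benchmarking

Benchmarking sets the strength of a hidden confounder to a multiple of that of an observed one (Cinelli and Hazlett, 2020). In the covariance form used by Zhang et al. (2021), it is a linear equation between population averages.

### 3.4 General Methods

For linear models without external constraints, generic identification is decidable in polynomial space (Dörfler et al., 2024). For discrete models, Duarte et al. (2024) compute sharp bounds by nonconvex polynomial programming. Chen and Darwiche (2024) treat constrained identification with arithmetic circuits and leave a complete method open.

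The closest antecedent of Theorem 1 is due to Evans (2018). He proved that discrete hidden-variable models have the dimension of their nested Markov models (Richardson et al., 2023). Rules 1 and 2 below come from that theory, and our perturbations adapt his argument at the uniform distribution. What is new is Rule 3, which carries the equality constraints, and the realization of every solution at every regular design.

Li (2023) and Kühne and Yashfe (2022) used word problems to show that conditional independence implication is undecidable. Our reduction also starts from a word problem, but works with positive distributions. It borrows from nonlocal games the device of moving operators across a bipartite vector (Cleve et al., 2017).

## 4 Problem Setup

Our unknowns replace the edge coefficients of a linear model.

**Definition 1** (Mean Arrays). *For $R\in\mathcal R$, the mean array $m_R:\mathcal D\to\mathbb F$ is*
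$$m_R(v)=\frac{1}{Q[R](v)}\,\mathbb E\Big[\mu(\omega)\prod_{i\in R}K_i(v_i\mid v_{pa(i)},\omega)\Big].$$

Thus $m_R(v)$ is the average response surface of the units that take the values $v_R$ under $do(v_{V\setminus R})$. The data reveal
$$m_V(v)_{t,v}=\mathbb E[y_t\mid V=v].\tag{1}$$

A *target* is a linear function $\theta$ of the arrays, with coefficients that may depend on $P$. Controlled direct effects are contrasts of $m_\emptyset$. Their versions on the treated are read from $m_V$. If $V\setminus X\in\mathcal R$, the total effect
$$\mathbb E[y_t\mid do(v_X)]=\sum_{v_{V\setminus X}}Q[V\setminus X](v)\,m_{V\setminus X}(v)_{t,v}$$
is also a target.

**Definition 2** (External Equality Constraints). *A* confounding constraint *says that a given linear functional of $\mu(\omega)$ does not vary with a given hidden variable. An* average constraint *is a linear equation on the arrays, whose coefficients and constant term may depend on $P$.*

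Let $L_u\subseteq\mathbb F$ be the common kernel of the functionals attached to $u$. The confounding constraints say that changing $u$ alone moves $\mu$ by a vector of $L_u$.

A pointwise identity $\ell(\mu(\omega))=b$ is covered: it says that $\ell(\mu)$ varies with no hidden variable and that $\ell(m_\emptyset)=b$. So Definition 2 includes missing edges into outcomes, constant effects, known effects, and the equation $c\theta_1+\theta_2=0$ between two effects on outcomes. We always count the missing edges into outcomes among the constraints.

**Definition 3** (Identification). *A target is* identified at $P$ *if it has the same value in any two models that satisfy the constraints, give $V$ the law $P$, and share the law of $(V,Y)$.*

## 5 All Graph-Induced Linear Constraints

Conditioning on one district changes the law of that district's hidden parents only. Two districts can therefore interact only in directions in which a hidden parent of each can move $\mu$.

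**Definition 4** (Confounding Space). *Let $R\ne\emptyset$ have districts $R_1,\dots,R_r$. Define*
$$L(R)=\sum_{(u_1,\dots,u_r)}L_{u_1}\cap\dots\cap L_{u_r},$$
*where $u_k$ ranges over the hidden parents of $R_k$. An empty sum is $\{0\}$.*

Write $R_I=\bigcup_{k\in I}R_k$. For $R\in\mathcal R$, consider the following rules.

1. **Exclusion.** $m_R(v)$ depends only on $v_{R\cup pa(R)}$.
2. **Averaging.** For each sink $i$ of $R$,
$$\sum_{v_i}Q[R](v)\,m_R(v)=Q[R\setminus i](v)\,m_{R\setminus i}(v).$$
3. **Differencing.** If $R\neq\emptyset$, then for every $v$,
$$\Delta_R(v):=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\,m_{R_I}(v)\in L(R).$$

Once $P$ is known, these are homogeneous linear equations. With one district, Rule 3 gives parallel trends and the validity of instruments. With several, it gives differences of higher order.

**Lemma 1** (Soundness). *The arrays of any model that satisfies the confounding constraints obey Rules 1–3.*

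The first main result is the converse.

**Theorem 1** (Completeness). *Every regular design can be replaced by a regular design on the same graph, with the same c-factors, that has the following property. For any finite-dimensional space $\mathbb F$ and subspaces $L_u\subseteq\mathbb F$, every solution of Rules 1–3 is the family of arrays of a bounded $\mu$ that satisfies the confounding constraints.*

The idea is to hide random signs in the hidden variables, along a tree that joins a set $R$ to the outcomes. The design variables react slightly to these signs, in a way that no observation or experiment on $V$ can detect. A response that reads the remaining signs is then correlated with all of $R$ and with no set that omits part of it. The arrays can thus be adjusted one at a time.

## 6 Incorporating Data and External Constraints

Let $\mathcal S$ be the set of families $(m_R)$ that satisfy Rules 1–3, the average constraints and (1).

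Call the outcomes of a model *nondegenerate* if all the laws $K_Y(\cdot\mid v,\omega)$ are bounded below by one measure that is not concentrated on an affine hyperplane. Examples are Gaussian errors with a fixed nonsingular covariance, and binary outcomes whose joint probabilities are bounded away from zero.

**Theorem 2.** *Let $P$ arise from a regular design, and let $\theta$ be a target.*

1. *Some model satisfies the constraints and reproduces $P$ and $\mathbb E[Y\mid V]$ if and only if $\mathcal S\ne\emptyset$. The values of $\theta$ in these models form exactly the set $\theta(\mathcal S)$.*
2. *Suppose $\mathcal S\neq\emptyset$. If $\theta$ is constant on $\mathcal S$, it is identified at $P$ by a formula*
$$\theta=\phi_0+\sum_{t,v}\phi_{t,v}\,\mathbb E[y_t\mid V=v],$$
*whose coefficients are computed from $P$ by Gaussian elimination.*
3. *If $\theta$ is not constant on $\mathcal S$, take any model as in part 1 with a regular design and nondegenerate outcomes. Another model satisfies the constraints, has the same law of $(V,Y)$, and has a different value of $\theta$.*

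Part 3 says that no nonlinear use of the outcomes can rescue an effect that the linear system leaves open.

Let $N=|\mathcal D|$ be the number of cells in the data table. There are at most $N$ sets $R$, hence at most $pN^3$ unknowns. If each design variable has at most $d\geq1$ hidden parents, Definition 4 has at most $(2d)^{|V|}\le N^{1+\log_2d}$ terms. For fixed $d$, the number of arithmetic operations is therefore polynomial in $N$, $p$ and the number of constraints.

The proof of part 1 does not use the linearity of the average constraints. Replacing them by inequalities gives sensitivity bounds that are sharp given $P$ and $\mathbb E[Y\mid V]$, for outcomes of unrestricted range.

## 7 The Limits of Graphical Criteria

Theorem 2 takes $P$ as input. The ID algorithm needs neither $P$ nor the domain sizes. Our second main result shows that this difference cannot be removed.

An *equiconfounding problem* consists of a diagram, a list of constraints of the form "$u$ equiconfounds $y_s$ and $y_t$," a binary treatment $x$, and an outcome $y$ whose only observed parent is $x$. Its target is $\mathbb E[y\mid do(x=1)]-\mathbb E[y\mid do(x=0)]$.

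**Theorem 3.** *Each of the following properties of an equiconfounding problem is undecidable, and the problems that have it are not recursively enumerable.*

1. *For all finite domains of $V\setminus\{x\}$, the target is identified at every positive $P$.*
2. *For all finite domains of $V\setminus\{x\}$, the target is identified at Lebesgue-almost every $P$. Here the input is restricted to diagrams that allow every positive $P$.*

*Both statements hold even if there are no directed edges among the design variables.*

Part 1 is the usual nonparametric notion of identifiability. Part 2 is the counterpart of the almost-everywhere notion used for linear models.

A sound and complete calculus with mechanically checkable derivations would enumerate the identifiable problems. So none exists for either notion.

The reason is that equiconfounding lets one unknown function appear in several outcomes, and each outcome imposes an equation on conditional expectations. Such equations can describe a representation of a group. Their order conditions can describe a Diophantine equation.

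## 8 Case Studies

Throughout this section, designs are regular.

### 8.1 Equiconfounding

Let $V=\{x\}$ be a binary treatment that does not affect $w$. Let a single hidden variable equiconfound $w$ and $y$ at $x=0$. Rule 3 says that the mean of $\mu_{y,0}-\mu_{w,0}$ is the same in both treatment groups. This gives the usual formula for the effect on the treated. The entry $m_V(0)_{y,1}$ remains free, so the average effect is not identified.

Now let binary $z_1,z_2$ be parents of $x$, and suppose $\mu_{w,v}=h_w(\omega)$ and $\mu_{y,v}=\lambda x+h_y(\omega)$. There are four hidden variables.

| Hidden variable | Design child | Directions in which it moves $(h_w,h_y)$ |
|---|---|---|
| $u_1$ | $z_1$ | $(1,1)$ |
| $u_2$ | $z_1$ | $(1,0)$ |
| $u_3$ | $z_2$ | $(0,1)$ |
| $u_4$ | $x$ | all |

For every $c$, all three design variables are confounded with $y-cw$. None is an instrument for any gain score. But $L(\{z_1,z_2\})=\{0\}$, so $\mathbb E[y-\lambda x\mid z_1,z_2]$ is additive. Writing $\nabla$ for the double difference in $z_1$ and $z_2$,
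$$\lambda=\frac{\nabla\,\mathbb E[y\mid z_1,z_2]}{\nabla\,\mathbb E[x\mid z_1,z_2]}.$$

The denominator must be nonzero for any method to work. If it vanishes, lower $\lambda$ by one. For $R\subseteq\{z_1,z_2\}$, add $\mathbb E[x\mid v_R]$ to the array of $h_y$ at $R$, and add $\mathbb E[x\mid v_R]+x-\mathbb E[x\mid z_1,z_2]$ at $R\cup\{x\}$. The result is again in $\mathcal S$.

### 8.2 Interference

In the model of Section 3.2, let the treatments be binary and let $\mathbb E h=0$. Let a randomized incentive $z$ affect all three, and let one hidden variable affect them and $y$. The rules reduce to $\mathbb E[y-g(x_1,x_2,x_3)\mid z]=0$. By symmetry, $g$ has six distinct entries. It is identified if and only if the matrix $P(x_1+x_2,\,x_3\mid z)$ has rank six.

### 8.3 Benchmarking

Let an unconfounded binary $z$ affect $x$, and let a hidden variable affect $x$ and $y$. Take $\mu_{y,v}=\lambda_xx+\lambda_zz+h(\omega)$ and the benchmark $\mathrm{Cov}(x,h)=k\lambda_z\sigma_{zx}$, where $\sigma$ denotes covariance. The system reduces to
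$$\sigma_{zy}=\lambda_x\sigma_{zx}+\lambda_z\sigma_{zz},\qquad \sigma_{xy}=\lambda_x\sigma_{xx}+(1+k)\lambda_z\sigma_{zx}.$$
These are the equations of Zhang et al. (2021, Section 7.3). They hold under any assignment mechanism. When $k$ ranges over an interval, their solutions form the sharp set given $P$ and $\mathbb E[y\mid V]$.

## 9 Conclusion

For regular finite designs and constraints on the means of childless outcomes, combining graph-induced linear equations with external equalities is a complete method. It cannot be condensed into a computable criterion on the diagram that covers all domain sizes.

Our results do not give an efficient complete algorithm for linear Gaussian models. They also do not cover constrained outcomes that cause other variables, or continuous designs. The reductions use unboundedly many outcomes, and decidability for a fixed number of outcomes remains open.

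## Appendix

### A.1 Proof of Lemma 1

Rule 1 is immediate from Definition 1. For Rule 2, the value $v_i$ of a sink occurs only in $K_i$, which sums to one.

For Rule 3, fix $v$ and put $w_k(\omega)=\prod_{i\in R_k}K_i/Q[R_k]$. This function has mean one and depends only on the set $U_k$ of hidden parents of $R_k$. The sets $U_k$ are disjoint, so $m_{R_I}=\mathbb E[\mu\prod_{k\in I}w_k]$.

Let $\omega'$ be an independent copy of $\omega$. Obtain $\omega^I$ from $\omega$ by taking the blocks $U_k$ with $k\notin I$ from $\omega'$. Then
$$\Delta_R=\mathbb E\Big[\prod_{k=1}^r w_k(\omega)\sum_I(-1)^{r-|I|}\mu(\omega^I)\Big].$$
The inner sum is a mixed difference of $\mu$ in the blocks $U_1,\dots,U_r$. Changing each block one variable at a time writes it as a sum of mixed differences in single variables $u_1\in U_1,\dots,u_r\in U_r$.

For each $k$, such a mixed difference is a signed sum of differences in $u_k$ alone, so it lies in $L_{u_k}$. The inner sum therefore lies in $L(R)$, and so does $\Delta_R$. ∎

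### A.2 Proof of Theorem 1

**The new design.** A *probe* $\pi$ consists of:

- a nonempty set $R\in\mathcal R$;
- a hidden parent $u_k$ of each district $R_k$;
- two configurations $a,b\in\mathcal D$ that differ in every coordinate.

There are finitely many probes. For $i\in R$, put
$$\delta_i^\pi(v)=\big(1[v_i=a_i]-1[v_i=b_i]\big)\,1[v_{pa(i)}=a_{pa(i)}].$$

Build a tree on $R\cup\{*\}$ as follows. Take a spanning tree of each district, and assign each edge to a hidden parent shared by its ends. Then join $*$ to one child of $u_k$ in $R_k$, and assign that edge to $u_k$.

For every probe and every edge of its tree, append a new independent fair sign to the assigned hidden variable. Let $s_i^\pi$ be the product of the signs on the edges at $i\in R\cup\{*\}$. Define
$$K_i'=K_i+\eta\sum_{\pi}s_i^\pi\delta_i^\pi,$$
summing over the probes whose set contains $i$. Each $\delta_i^\pi$ sums to zero over $v_i$, and $s_i^\pi$ is a function of hidden parents of $i$. So for small $\eta>0$ this is a regular design on the same graph.

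Expand $\prod_{i\in W}K'_i$ for $W\subseteq V$. Each term selects, for each probe, a set of vertices of its tree. The product of their signs has mean zero if some edge has exactly one selected end. It therefore survives only if no vertex or every vertex is selected, and then it equals one. No kernel selects $*$. Writing $\mathbb E_s$ for the average over the new signs, we get
$$\mathbb E_s\prod_{i\in W}K_i'=\prod_{i\in W}K_i,\tag{2}$$
$$\mathbb E\Big[s_*^\pi\prod_{i\in W}K_i'\Big]=\begin{cases}\eta^{|R|}\,Q[W\setminus R]\prod_{i\in R}\delta_i^\pi&\text{if }R\subseteq W,\\[2pt]0&\text{otherwise.}\end{cases}\tag{3}$$
By (2), the c-factors are unchanged. The construction does not involve $\mathbb F$ or the $L_u$.

**The response surface.** For $e\in L_{u_1}\cap\dots\cap L_{u_r}$, the function $e\,s_*^\pi$ satisfies the confounding constraints: it depends only on $u_1,\dots,u_r$ and moves along $e$. Constant functions satisfy them too. By Lemma 1, the arrays of all these functions obey the rules. We show that they span the solutions.

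Take a solution $(m_R)$. Subtracting a constant, assume $m_\emptyset=0$. Let $R$ be a smallest set with $m_R\ne0$, and put $F=Q[R]\,m_R$.

- By Rule 3, $F$ takes values in $L(R)$.
- By Rule 1, $F$ depends only on $v_{R\cup pa(R)}$.
- By Rule 2, $F$ sums to zero over the value of each sink of $R$.

The set $R\cup pa(R)$ is the disjoint union of $pa(R)$ and the sinks of $R$. Moreover,
$$\prod_{i\in R}\delta_i^\pi=\prod_{j\in pa(R)}1[v_j=a_j]\prod_{i\text{ sink of }R}\big(1[v_i=a_i]-1[v_i=b_i]\big).$$
As $a$ and $b$ vary, these products span the scalar functions with the last two properties. As $u_1,\dots,u_r$ vary, the vectors $e$ span $L(R)$.

By (3), some linear combination of the functions $e\,s_*^\pi$, over probes with set $R$, has array $m_R$ at $R$. Its array is zero at every set not containing $R$. Subtracting its arrays leaves a solution that vanishes at $R$ and is unchanged at all other sets of size at most $|R|$. After finitely many steps nothing is left. ∎

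### A.3 Proof of Theorem 2

**Part 1.** All models with the given $P$ have the same $Q[R]$ for $R\in\mathcal R$. By Lemma 1, the arrays of any compatible model lie in $\mathcal S$. Conversely, Theorem 1 realizes any member of $\mathcal S$ by a design and a response surface, and any $K_Y$ with these means completes the model.

**Part 2.** A linear function that is constant on the nonempty solution set of a linear system is a linear combination of the left-hand sides. The same combination of the right-hand sides is the stated formula. The left-hand sides depend on the data only through $P$.

**Part 3.** Let $(d_R)$ solve the homogeneous system, with $\theta(d)\ne0$. Apply the construction of A.2 to the design of the given model. It realizes $d$ by a bounded function $\mu^d$ of the new signs.

Let $\nu$ be the measure that bounds $K_Y$ from below. Restrict it to a bounded set on which it is still not concentrated on a hyperplane. Its covariance is then nonsingular. Hence, for each $t$, some affine function is the $\nu$-density of a signed measure $\nu_t$ with total mass zero and first moment the $t$-th unit vector. These densities are bounded. So for small $\epsilon>0$,
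$$K_Y'(\cdot\mid v,\omega,s)=K_Y(\cdot\mid v,\omega)+\epsilon\sum_t\mu^d_{t,v}(s)\,\nu_t$$
is a probability kernel, with response surface $\mu+\epsilon\mu^d$.

By (2), the new arrays are $m+\epsilon d$. All constraints hold and $\theta$ has changed. Again by (2), the joint law of $\{V=v\}$ and $Y$ changes by
$$\epsilon P(v)\sum_t d_V(v)_{t,v}\,\nu_t.$$
This is zero, because $d$ satisfies the homogeneous form of (1). ∎

### A.4 Encoding Equations by Equiconfounding

Let $V$ be the disjoint union of $Z$, $Z'$ and a binary $x$. Let $P$ be positive, with $Z$ independent of $Z'$. For disjoint $A,B\subseteq V$, say that $f:\mathcal D\to\mathbb R$ satisfies *condition $(A,B)$* if $\mathbb E[f\mid v_A,v_B]$ depends only on $v_A$. We allow three types:

- **(i)** $A\cup B=V$, which says that $f$ is a function of $v_A$;
- **(ii)** $x\in A$;
- **(iii)** $A=Z'$ and $B\subseteq Z$, or the same with $Z$ and $Z'$ exchanged.

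A *system* imposes finitely many such conditions on integer combinations of unknown functions $f_0,\dots,f_q$. A solution is *biasing* if $\mathbb E[f_0\mid x=1]\ne\mathbb E[f_0\mid x=0]$.

**Lemma 2.** *From a system one can compute an equiconfounding problem, with no directed edges inside $V$, such that:*

1. *the positive laws of $V$ that it allows are exactly those with $Z$ independent of $Z'$;*
2. *its target is identified at such a $P$ if and only if the system has no biasing solution at $P$.*

*Proof.* All conditions ignore additive constants. Condition $(\emptyset,V)$ on $f+f'$ makes $f'$ equal to $-f$ up to a constant, so new unknowns can serve as negatives and copies. We may thus assume that every condition is imposed on a sum of distinct unknowns. We may also assume that $f_0$ occurs in a condition $(\emptyset,V)$. Finally, add the vacuous condition $(\{x\},\emptyset)$ on $f_0$.

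**The diagram.** One hidden variable points to $Z\cup\{x\}$ and another to $Z'\cup\{x\}$.

Each condition $t=(A,B)$ gets an outcome $y_t$ with observed parents $A$. For each $i\in C_t:=V\setminus(A\cup B)$, a *private* hidden variable points to $i$ and $y_t$. The target outcome $y$ is the one for the vacuous condition.

Let $O_j$ be the set of conditions in which $f_j$ occurs. For each $j$ and each $i\in V$, a hidden variable $u_{ji}$ points to $i$ and to the outcomes $y_t$ with $t\in O_j$. It equiconfounds each pair of these outcomes.

**The laws of $V$.** The sets $Z$ and $Z'$ have no common parent, so they are independent. Conversely, let $P$ be positive with this independence. Consider the channel that independently resamples each coordinate uniformly with a small probability. It is invertible and close to the identity. Applying its inverse to $P$ gives a positive law $P'$, under which $Z$ and $Z'$ are still independent.

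Let the first two hidden variables carry draws of $Z$ and $Z'$ from $P'$. Draw $x$ from its conditional law under $P'$, and then apply the channel. This is a regular design with law $P$.

**No biasing solution implies identification.** In any model, let $\omega^\circ$ be $\omega$ with all the $u_{ji}$ reset to fixed values. Resetting them one at a time gives
$$\mu_{t,v}(\omega)=\mu_{t,v}(\omega^\circ)+\sum_{j:\,t\in O_j}h_j(v,\omega)$$
for scalar functions $h_j$. The function $h_0$ does not depend on $v$, because some outcome indexed by $O_0$ has no observed parent. Conditioning on $V$ gives
$$\mathbb E[y_t\mid V]=n_t+\sum_{j:\,t\in O_j}\varphi_j,$$
where $n_t$ and $\varphi_j$ are the conditional means of the corresponding terms.

The term $\mu_{t,v}(\omega^\circ)$ depends only on $v_A$ and the private parents of $y_t$. Those parents are independent of the variables in $A\cup B$. So $n_t$ satisfies condition $t$. For the same reason, the target equals $\mathbb E[n_y\mid x=1]-\mathbb E[n_y\mid x=0]$.

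For two models with the same observed law, the differences $f_j=\varphi_j-\varphi_j'$ therefore solve the system, and $f_0=n_y'-n_y$. If the targets differ, this solution is biasing.

**A biasing solution prevents identification.** Use the design of Theorem 1. Every subset of $V$ lies in $\mathcal R$. For any function $n$ on $\mathcal D$, the arrays $m_R=\mathbb E[n\mid v_R]$ satisfy Rules 1 and 2. Apply the theorem with $\mathbb F=\mathbb R$ and each $L_u$ equal to $\mathbb R$ or $\{0\}$. This yields two facts.

- Each $f_j$ equals $\mathbb E[h_j\mid V]$ for a bounded function $h_j$ of $(u_{ji})_{i\in V}$.
- A function $n$ equals $\mathbb E[h\mid V]$ for a bounded function $h$ of the private parents of $y_t$, provided that

$$\Delta_R=0\quad\text{whenever some district of $R$ is disjoint from }C_t.\tag{4}$$

Let $f$ satisfy condition $t=(A,B)$, and let $a$ be a value of $v_A$. We find a function $n$ that satisfies (4) and agrees with $f$ where $v_A=a$. Note that any set containing $x$ is a single district.

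*Type (i).* Take $n$ constant.

*Type (ii).* Let $\gamma=\mathbb E[f\mid v_A=a]$. Where $x=a_x$, put $n-\gamma=(f-\gamma)1[v_A=a]$. Extend $n$ so that $P\cdot(n-\gamma)$ changes sign when $x$ is flipped. This product sums to zero over $x$. By condition $t$, it also sums to zero over $v_{C_t}$. Hence $m_R=\gamma$ whenever $x\notin R$ or $R\subseteq A\cup B$, which gives (4).

*Type (iii),* say $A=Z'$. Let $g(v_Z)=\mathbb E[f\mid v_Z,v_{Z'}=a]$. Put $n=f$ where $v_{Z'}=a$, and $n=g$ elsewhere. Since $x\in C_t$, only sets $R$ without $x$ matter. For these, $m_R=\mathbb E[g\mid v_{R\cap Z}]$. So $\Delta_R=0$ if $R$ meets $Z'$. By condition $t$ and the independence of $Z$ and $Z'$, also $\Delta_R=0$ if $R\subseteq B$.

Apply this to the sum of unknowns in condition $t$, and call the resulting functions of the private parents $h_{t,a}$. Define
$$\mu_{t,v}=\sum_{j:\,t\in O_j}h_j-h_{t,v_A}.$$
This respects the diagram and the constraints, and $\mathbb E[\mu_{t,v}\mid V=v]=0$. Since $h_{y,a}$ is independent of $x$, its mean is $\mathbb E[f_0\mid x=a]$. So the target is nonzero.

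For small $\epsilon>0$, give $Y\in\{-1,1\}^p$ the kernel
$$2^{-p}\Big(1+\epsilon\sum_ty_t\,\mu_{t,v}(\omega)\Big).$$
Its response surface is $\epsilon\mu$, yet $Y$ is uniform and independent of $V$. The model with $\epsilon=0$ has the same observed law and target zero. ∎

### A.5 Proof of Theorem 3, Part 1

We use two classical results.

- No algorithm decides, given a finite presentation of a group and a word $w$, whether $w$ is trivial in every finite quotient (Slobodskoi, 1981).
- Every finitely generated group of invertible real matrices is residually finite (Malcev, 1940).

By the second, a word that is trivial in every finite quotient is trivial in every finite-dimensional real representation.

Take a presentation with generators $g_1,\dots,g_k$. By adding inverses as generators, with the relators that define them, assume that $w$ and all relators are words without negative exponents.

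**The system.** Let $Z=\{a,b_1,c_1,\dots,b_k,c_k\}$, and let $Z'$ be a primed copy. For $z\in Z$, define an operator on functions of $v_Z$ by
$$\Pi_z\psi=\mathbb E[\psi\mid z]-\mathbb E\psi.$$
Put $\rho=1/(4k)$ and $T_i=\rho^{-3}\,\Pi_a\Pi_{b_i}\Pi_{c_i}$. Define $T_i'$ on functions of $v_{Z'}$ in the same way.

Using type (i), require every unknown to be a function of $(v_Z,v_{Z'})$. Each operator acts on its own argument. Write
$$\bar f=f-\mathbb E[f\mid v_Z]-\mathbb E[f\mid v_{Z'}]+\mathbb Ef.$$

A system can express $\bar f=0$, by writing $f$ as a function of $v_Z$ plus a function of $v_{Z'}$.

It can also apply $\Pi_z$. Require a new unknown $g$ to depend only on $(z,v_{Z'})$, and impose condition $(Z',\{z\})$ on $f-g$. By independence, this says exactly that $g-\Pi_zf$ is a function of $v_{Z'}$. Hence $\bar g=\Pi_z\bar f$. The primed operators are handled symmetrically.

We can therefore write a system expressing
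$$T_i\bar f=T_i'\bar f\ \ (1\le i\le k),\qquad r(T)\bar f=\bar f\ \ \text{for each relator }r,\qquad \bar f_0=w(T)\bar f-\bar f.\tag{5}$$
We add conditions $(\{x\},Z)$ and $(\{x\},Z')$ on $f_0$.

**Suppose $w$ is trivial in every finite quotient.** Take a solution at any $P$. Let $W$ be the span of the functions $\bar f(\cdot,v_{Z'})$, as $v_{Z'}$ varies. The operator $T_i'$ only forms linear combinations of these functions. So the first equation in (5) shows that $T_iW\subseteq W$.

The second equation shows that the $T_i$ represent the group on the finite-dimensional space $W$. Thus $w(T)$ is the identity on $W$, and $\bar f_0=0$.

It follows that $f_0-\mathbb E[f_0\mid x]$ is a function of $(x,v_Z)$ plus a function of $(x,v_{Z'})$. The two added conditions make it orthogonal to all such functions, so it is zero. Since $f_0$ does not depend on $x$ and $P>0$, the function $f_0$ is constant. No solution is biasing.

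**Suppose $w$ is nontrivial in a finite quotient $H$.** Give each variable in $Z\cup Z'$ the domain $H$. To draw $Z$, choose one of the $3k$ equations
$$c_i=a,\qquad c_i=b_ig_i,\qquad b_i=a,$$
each with probability $\rho$, and sample uniformly subject to it. With the remaining probability $1/4$, sample uniformly. Draw $Z'$ independently in the same way, with $g_i^{-1}$ in place of $g_i$.

Each listed pair of variables is independent and uniform unless its own equation is chosen. For a centered function $\psi$ on $H$, the three projections therefore act as
$$\psi(a)\ \mapsto\ \rho\,\psi(c_i)\ \mapsto\ \rho^2\psi(b_ig_i)\ \mapsto\ \rho^3\psi(ag_i).$$
So $T_i\psi(a)=\psi(ag_i)$, and likewise $T_i'\psi(a')=\psi(a'g_i^{-1})$. Equations (5) hold for
$$f=1[a=a']-\frac1{|H|},\qquad f_0=1[aw=a']-1[a=a'].$$

Complete $P$ by setting $P(x=1\mid v_Z,v_{Z'})=\tfrac12+\tfrac14f_0$. This law is positive. Given either $v_Z$ or $v_{Z'}$, the function $f_0$ has mean $0$ and second moment $2/|H|$. Hence
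$$\mathbb E[f_0\mid x,v_Z]=\mathbb E[f_0\mid x,v_{Z'}]=\frac{2x-1}{|H|}.$$
The added conditions hold, and the solution is biasing.

By Lemma 2, property 1 holds exactly when $w$ is trivial in every finite quotient. It is therefore undecidable. The instances in which $w$ survives in some finite quotient are recursively enumerable, so the remaining instances are not. ∎

### A.6 Proof of Theorem 3, Part 2

No algorithm decides whether an integer polynomial has a root in the positive integers (Matiyasevich, 1993).

Such a question reduces to solving, in positive integers, a list of equations of the forms
$$n_a=n_b,\qquad n_a+n_b=n_c,\qquad (n_a+1)(n_b+1)=n_c+1,$$
with distinct variables in each equation. Indeed, the last form gives $n_an_b+n_a+n_b$, so with addition it defines multiplication. The equation $n\cdot n=n$ defines $1$. Negative terms of the polynomial can be moved to the other side.

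Let $Z$ have one node for each variable in the list, and let $Z'=\emptyset$. Put $d(A)=\prod_{i\in A}|\mathcal D_i|-1$ and $n_a=d(\{a\})$. Each equation becomes two inequalities of the form
$$\sum_jd(A_j)\ \ge\ \sum_ld(B_l),\tag{6}$$
where the sets $A_j,B_l\subseteq Z$ are pairwise disjoint.

Require $f_0$ to be a function of $x$. For each inequality, introduce new unknowns $f_j$, each a function of $v_{A_j}$. Impose every condition $(\emptyset,B_l)$ on $f_0+\sum_jf_j$.

Fix the domains and one inequality. For each of the sets $B_l$, $A_j$ and $\{x\}$, choose a basis of the functions of that set that are centered under the uniform law, orthonormal under that law. Let $\alpha_\kappa$ run over the bases for the $B_l$, and let $\beta_\tau$ run over the others. The conditions are linear equations whose matrix is $\mathrm{Cov}_P(\alpha_\kappa,\beta_\tau)$.

Any sufficiently small matrix $(\gamma_{\kappa\tau})$ occurs in this way. To see this, take $P$ proportional to
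$$1+\sum_{\kappa,\tau}\gamma_{\kappa\tau}\,\alpha_\kappa\beta_\tau.$$
Each minor is thus a nonzero polynomial in $P$, and for almost every $P$ all minors are nonzero. For such $P$, the single column belonging to $x$ lies in the span of the other columns exactly when (6) holds.

Different inequalities share only the unknown $f_0$, which is one-dimensional modulo constants. So for almost every $P$, a biasing solution exists if and only if the domain sizes satisfy all the inequalities (6).

By Lemma 2, property 2 holds exactly when the polynomial has no positive integer root. That set of polynomials is undecidable and has a recursively enumerable complement, so it is not recursively enumerable. ∎
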